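\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
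\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Global Identification of Multivariate Quantile Functions under Endogeneity: One Extra Instrument Value Is Generically Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies global identification in the instrumental variable model of \citet{kono}, where each of $m$ treatments maps a latent rank to a $p$-dimensional outcome through a cyclically monotone function. The existing theorem is local, assumes completeness, and allows only smooth alternatives that obey a derivative bound. We assume that $m$ instrument values satisfy an observable relevance condition, which is the usual full-rank condition when the treatment is binary. For every $p$, one more instrument value then identifies the structural functions globally, among all cyclically monotone maps, for an open and dense set of selection rules. The exceptional rules have infinite codimension. The extra value cannot be dropped: for all $m,p\ge2$, we construct a model with $m$ instrument values in which identification fails on an open set of relevant rules. With $m$ values, the identified set is nevertheless compact and finite-dimensional, completeness is generic, and local identification needs no restriction on the alternatives.

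\bigskip\noindent
\textbf{Keywords---} IVQR, global identification, genericity, multivariate quantiles, optimal transport
\end{abstract}

\section{Introduction}

\citet{kono} extends the instrumental variable quantile regression (IVQR) model of \citet{ch05} to vector outcomes, such as the holdings of several kinds of assets by a household. The potential outcome under treatment $d$ is $Y_d=q_d^*(U_d)$, where the rank $U_d\in\bR^p$ has a known distribution and $q_d^*$ is the gradient of a convex function. The treatment and the instrumental variable (IV) both take $m$ values.

The main theorem of that paper leaves three questions open. First, it is local, and global identification is obtained only for a binary treatment with one-sided noncompliance. Second, it compares the truth only with smooth alternatives $q$ that satisfy
\begin{equation}\label{eq:cone}
\norm{Dq-Dq^*}_\infty\le K\norm{q-q^*}_\infty
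\end{equation}
for a fixed constant $K$. Third, it assumes a completeness condition, which is verified there only under one-sided noncompliance or a sufficiently strong first stage.

We address all three questions. Our main result, Theorem \ref{thm:global}, supposes that $m$ values of the IV satisfy a relevance condition on the observed densities and that the IV has one further value. Then, for an open and dense set of selection rules, $q^*$ is the only vector of cyclically monotone maps consistent with the data. The alternatives need not be close to $q^*$, continuous, or injective. The number $m+1$ does not depend on the dimension of the outcome, and noncompliance can be two-sided and arbitrarily frequent. For a binary treatment, three IV values generically suffice, provided that two of them give different treatment probabilities at every rank.

The number $m+1$ is sharp. For every $m\ge2$ and $p\ge2$, Theorem \ref{thm:failure} gives a smooth model with $m$ IV values in which global identification fails on an open set of relevant selection rules. This cannot happen when $p=1$.

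We also describe what $m$ values do achieve. Under the full-rank condition of \citet{ch05}, completeness holds on an open and dense set, and it implies local identification in $L^1$ without \eqref{eq:cone} (Theorem \ref{thm:local}). Under relevance, the whole identified set is a compact set described by finitely many real numbers (Theorem \ref{thm:finite}). This last fact drives the main result, because one more IV value imposes infinitely many restrictions on these numbers.

\bigskip\noindent
\textbf{Related literature.}
The closest work is \citet{kono}, to whom the model, its linearization and the completeness condition are due. The model uses the multivariate quantiles of \citet{ccg}. For scalar outcomes, \citet{ch05,ch13} give conditions for global identification, and \citet{vx} identify the binary model through the outcome distributions of compliers. Our counterexample is parametrized by the same distributions. \citet{ccln} explain why nonlinear ill-posed problems generally require restrictions such as \eqref{eq:cone}. We show that under full rank the present model does not.

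\citet{gunsilius} identifies multivariate triangular models with a continuous treatment by restricting the first stage. \citet{ribeiro} and \citet{braun} study the identification of multivariate counterfactuals with instruments, the former using optimal transport. Genericity results in IV models include \citet{andrews} and \citet{loh}. In an additive model with a $K$-valued regressor, \citet{loh} shows that $K$ moment restrictions leave finitely many candidates and that one more generically leaves one. Our argument has the same two stages, but our unknowns are functions, and the main difficulty is the reduction to finitely many dimensions.

The proofs rely on the regularity theory of \citet{caf92a,caf92b,caf96}. The dimension count in the proof of Theorem \ref{thm:global} follows the method of \citet{syc}. Other borrowed ideas are credited where they are used.

\bigskip\noindent
\textbf{Organization:}
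Section \ref{sec:model} recalls the model and defines the identified set. Section \ref{sec:id} states the results and outlines the main proof, and Section \ref{sec:conc} lists what remains open. Appendix \ref{app:prelim} collects known facts, Appendix \ref{app:ot} proves an estimate for optimal transport maps, and Appendix \ref{app:proofs} contains the other proofs.

\section{IV multivariate quantile regression model}\label{sec:model}

\subsection{Model}

The treatment $D$ takes values in $\cD=\{0,\dots,m-1\}$, where $m\ge2$. The IV $Z$ has a finite support $\cZ$ with $\ell$ elements. The reference measure $\mu$ is a known, absolutely continuous probability measure. Its support $\cU\subset\bR^p$ is a convex body, that is, a compact convex set with nonempty interior. We condition on covariates and omit them. The vector $(Y,D,Z)$ is observed, where
\[
Y=Y_D,\qquad Y_d=q_d^*(U_d),\qquad D=\delta(Z,V),
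\]
and the unobservable $V$ is unrestricted. A map $q:\cU\to\bR^p$ is \emph{cyclically monotone} if $\sum_{i=1}^k u_{i+1}\cdot(q(u_{i+1})-q(u_i))\ge0$ for all $u_1,\dots,u_{k+1}\in\cU$ with $u_{k+1}=u_1$.

\begin{assumption}\label{ass:model}
Each $q_d^*$ is cyclically monotone. Each $U_d$ has distribution $\mu$ and is independent of $Z$. Given $(Z,V)$, the distribution of $U_d$ does not depend on $d$.
\end{assumption}

This is Assumption 2.1 of \citet{kono}, and we maintain it throughout. By Proposition 2.1 there, the realized rank $U\coloneqq U_D$ has distribution $\mu$ given $Z$.

\subsection{The identified set}

A \emph{selection rule} is a family $\pi=(\pi_{d,z})$ of nonnegative measurable functions on $\cU$ with $\sum_d\pi_{d,z}=1$ for each $z$. The true rule is $\pi_{d,z}(u)=\bP(D=d\mid U=u,Z=z)$. Together with $q^*$, it determines the observed distribution:
\[
\bP(Y\in\cdot\,,D=d\mid Z=z)=(q_d^*)_\#(\pi_{d,z}\mu).
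\]
Conversely, every selection rule arises in some model: take $U_d=U$ for all $d$, and let $V$ consist of $U$ and an independent uniform variable. Hence a vector $q=(q_d)_{d\in\cD}$ of cyclically monotone maps is observationally equivalent to $q^*$ if and only if there is a selection rule $\tilde\pi$ with
\begin{equation}\label{eq:equiv}
(q_d)_\#(\tilde\pi_{d,z}\mu)=(q_d^*)_\#(\pi_{d,z}\mu)\quad\text{for all }d,z.
\end{equation}

\begin{definition}
The \emph{identified set} $\cI(\pi)$ consists of all such $q$, where maps that agree almost everywhere are treated as equal. We say that $q^*$ is \emph{globally identified} if $\cI(\pi)=\{q^*\}$.
\end{definition}

We hold $\mu$ and $q^*$ fixed and study how $\cI(\pi)$ depends on $\pi$.

\section{Identification}\label{sec:id}

Regularity is imposed on the truth only, and never on the alternative $(q,\tilde\pi)$.

\begin{assumption}\label{ass:reg}
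The measure $\mu$ has a positive Lipschitz density $\rho$ on $\cU$. For each $d$, the Jacobian $Dq_d^*$ is Lipschitz and positive definite on $\cU$, and $\cY_d\coloneqq q_d^*(\cU)$ is convex.
\end{assumption}

Let $\cS$ be the set of Lipschitz selection rules, with the topology of the norm $\norm{\pi}_\infty+\norm{\nabla\pi}_\infty$. Let $f_{d,z}$ be the density of $\bP(Y\in\cdot\,,D=d\mid Z=z)$, so that
\begin{equation}\label{eq:density}
f_{d,z}(q_d^*(u))\det Dq_d^*(u)=\pi_{d,z}(u)\rho(u).
\end{equation}
Assumptions 3.1--3.3 of \citet{kono} imply Assumption \ref{ass:reg} and $\pi\in\cS$ whenever $\rho>0$. We need no smoothness of $\partial\cU$, so the uniform distribution on the cube is covered.

For $\vu=(u_d)_{d}\in\cU^m$, let $\Pi(\vu)$ be the $\ell\times m$ matrix with $(z,d)$ entry $\pi_{d,z}(u_d)$. We write $\Pi(u)$ when all $u_d$ equal $u$. By \eqref{eq:density}, $\Pi(\vu)$ differs only by positive column factors from the observable matrix $(f_{d,z}(y_d))_{z,d}$, where $y_d=q_d^*(u_d)$.

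\subsection{Local identification without restrictions on the alternatives}

Put $A_d\coloneqq(Dq_d^*)^{-1}$. Let $H^1$ be the Sobolev space on $\Int\cU$, and let $\cH$ consist of all $\kappa\in(H^1)^m$ with $\int\kappa\,d\mu=0$. Let $\cN(\pi)$ be the space of all $\kappa\in\cH$ such that
\begin{equation}\label{eq:linear}
\sum_{d}\int\pi_{d,z}\,\nabla\psi\cdot A_d\nabla\kappa_d\,d\mu=0\quad\text{for all }\psi\in H^1\text{ and }z\in\cZ.
\end{equation}

\begin{definition}
A rule $\pi\in\cS$ has \emph{full rank} if $\Pi(u)$ has rank $m$ for every $u\in\cU$. It is \emph{complete} if $\cN(\pi)=\{0\}$.
\end{definition}

Full rank is the condition of \citet{ch05}. By \eqref{eq:density}, completeness is Assumption 3.4 of \citet{kono}, with $\kappa$ ranging over $H^1$ instead of $C^1$.\footnote{Under full rank, both sufficient conditions in his Propositions 3.1 and 3.2 give the $H^1$ version: take $\psi=\kappa_z$ in equation $z$. The two versions coincide under full rank if $\partial\cU$ is $C^{1,1}$. Indeed, by \eqref{eq:K} below, each $\kappa_d$ solves a Neumann problem with Lipschitz coefficients and a right-hand side bounded by $C|\nabla\kappa|$, and iterating the $W^{2,r}$ estimates of \citet[Section 2.4]{grisvard} gives $\kappa\in C^1$. These remarks are not used in the proofs.}

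\begin{theorem}\label{thm:local}
Suppose that Assumption \ref{ass:reg} holds.
\begin{enumerate}
\item[(i)] If $\pi\in\cS$ has full rank and is complete, then there is $\varepsilon>0$ such that $q^*$ is the only $q\in\cI(\pi)$ with $\norm{q-q^*}_{L^1}<\varepsilon$.
\item[(ii)] If $\pi\in\cS$ has full rank, then $\cN(\pi)$ is finite-dimensional. Among the full-rank rules, the complete ones form an open and dense set.
\end{enumerate}
\end{theorem}

Relative to Theorem 3.1 of \citet{kono}, part (i) adds the full-rank condition. In return, it removes \eqref{eq:cone}, the smoothness of the alternatives and their eigenvalue bounds, and it replaces a uniform neighborhood by an $L^1$ neighborhood. By part (ii), full rank alone generically suffices for this conclusion, even if $\ell=m$.

\subsection{Global identification}

As in the scalar case, a global result requires information on $\Pi(\vu)$ away from the diagonal. Let $\one$ denote a vector of ones.

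\begin{definition}
A rule $\pi\in\cS$ is \emph{relevant} if, for every $\vu\in\cU^m$, every nonnegative solution $w\in\bR^m$ of $\Pi(\vu)w=\one$ has only positive coordinates.
\end{definition}

Equivalently, $\one$ is never a nonnegative combination of fewer than $m$ columns of $(f_{d,z}(y_d))_{z,d}$, where $y_d\in\cY_d$. The condition therefore involves only the observed densities and the supports. It is an open condition, and it implies full rank (Lemma \ref{lem:relevance}).

\begin{example}
Let $m=2$. Relevance and full rank both fail exactly when $\pi_{1,z}(u)$ is constant in $z$ for some $u$, so they are equivalent. With a binary IV, they say that $f_{1,1}-f_{1,0}$ has no zero on $\cY_1$. If there are no defiers, this means that there are compliers at every rank.
\end{example}

\begin{example}
Let $\cZ=\cD$. Suppose that $z=0$ is a control arm and that the offer $z=e\ge1$ moves people only from treatment $0$ to treatment $e$. That is, $c_e\coloneqq\pi_{e,e}-\pi_{e,0}>0$ and $\pi_{d,e}=\pi_{d,0}$ for $d\notin\{0,e\}$. Subtracting row $0$ from row $e$ of $\Pi(\vu)w=\one$ gives $c_e(u_e)w_e=c_e(u_0)w_0$. Since $w\neq0$, the rule is relevant, however small the $c_e$ are.
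\end{example}

\begin{theorem}\label{thm:finite}
Suppose that Assumption \ref{ass:reg} holds and that $\pi\in\cS$ is relevant. Then $\cI(\pi)$ consists of continuous maps and is compact in the uniform norm. Moreover, there are $N,C<\infty$ and a map $P:\cI(\pi)\to\bR^N$ such that
\[
C^{-1}|P(q)-P(\tilde q)|\le\norm{q-\tilde q}_{L^1}\le C|P(q)-P(\tilde q)|\quad\text{for all }q,\tilde q\in\cI(\pi).
\]
\end{theorem}

Now fix one value $\bar z\in\cZ$, and let $\pi^-$ be the restriction of $\pi$ to $\cZ\setminus\{\bar z\}$. Define
\[
\cR\coloneqq\{\pi\in\cS\mid\pi^-\text{ is relevant}\},\qquad
\cG\coloneqq\{\pi\in\cR\mid\pi\text{ is complete and }\cI(\pi)=\{q^*\}\}.
\]
The set $\cR$ is open, and it is nonempty as soon as $\ell\ge m+1$. Let $\cP_n$ be the space of polynomial maps $b:\cU\to\bR^m$ of degree at most $n$ with $\sum_db_d=0$. Let $\pi^b$ be obtained from $\pi$ by adding $b_d$ to $\pi_{d,\bar z}$ for each $d$. Our main result is the following.

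\begin{theorem}\label{thm:global}
Suppose that Assumption \ref{ass:reg} holds and that $\ell\ge m+1$.
\begin{enumerate}
\item[(i)] The set $\cG$ is open and dense in $\cR$.
\item[(ii)] Fix $\pi\in\cR$ and an integer $k\ge1$. For all large $n$, the set $\{b\in\cP_n\mid\pi^b\in\cR\setminus\cG\}$ has Hausdorff dimension at most $\dim\cP_n-k$.
\end{enumerate}
\end{theorem}

The theorem holds for every $\mu$ and $q^*$ that satisfy Assumption \ref{ass:reg} and for every relevant $\pi^-$. Only the response to $\bar z$ has to be generic. Part (ii) is the sense in which the exceptions have infinite codimension.

\subsection{The extra IV value cannot be dropped}

\begin{theorem}\label{thm:failure}
Let $p\ge2$ and $\ell=m\ge2$. There are a ball $\cU$, smooth $\rho$ and $q^*$ satisfying Assumption \ref{ass:reg}, and a nonempty open set $\cO\subset\cS$ with the following properties. Every $\pi\in\cO$ is relevant, and $\Pi(\vu)$ is invertible for all $\vu\in\cU^m$. Yet $\cI(\pi)$ contains some $q\ne q^*$. The maps $q_d$ are $C^1$ with positive definite Jacobians, and they are smooth if $\pi$ is.
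\end{theorem}

By Theorem \ref{thm:local}, on an open and dense subset of $\cO$ the rule is complete and $q^*$ is identified locally but not globally. Thus the hypotheses of Theorem 3.1 of \citet{kono} do not imply global identification, even generically. For $m=2$, the example can be generated with no defiers and with compliers at every rank.

\begin{remark}
The restriction $p\ge2$ is needed. Let $\cU=[0,1]$, let $\pi$ be relevant, and let $q\in\cI(\pi)$. In the notation of Lemmas \ref{lem:rep} and \ref{lem:relevance}, we have $\mu([0,S_d(v)])=\int_0^vw_d\,d\mu$ and $|w-\one|\le C\sum_d|S_d-\id|$. Gr\"onwall's inequality gives $S_d=\id$, that is, $q=q^*$.
\end{remark}

\subsection{Outline of the proof of Theorem \ref{thm:global}}

An alternative $q$ relabels the true rank $u$ under treatment $d$ as $T_d(u)$, where $q_d(T_d(u))=q_d^*(u)$. Let $w_d$ be the density of $(T_d)_\#\mu$ with respect to $\mu$. Observational equivalence is a linear system for the vector $w(v)$ at each point $v$. Under relevance, the system makes $w(v)$ a Lipschitz function of $q(v)$ that is bounded away from zero and infinity. Caffarelli's theory then shows that every alternative is regular.

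Each $q_d$ is the optimal transport map from $w_d\mu$ to a fixed measure. Theorem \ref{thm:ot} shows that, up to finitely many local averages, $q$ varies by an arbitrarily small multiple of the variation of $w$. Since $w$ is Lipschitz in $q$, these averages determine $q$. This gives Theorem \ref{thm:finite}.

Finally, an alternative $q\ne q^*$ survives the value $\bar z$ only if $\pi_{\cdot,\bar z}$ satisfies infinitely many independent linear equations. These equations degenerate as $q\to q^*$, but after rescaling they converge to \eqref{eq:linear}, which again has infinite rank. A dimension count completes the proof.

\section{Concluding Remarks}\label{sec:conc}

With a scalar outcome, $m$ relevant IV values identify $m$ structural functions. With a vector outcome, they reduce the problem to finitely many dimensions but can leave several solutions. One more value generically leaves only the truth, whatever the dimension of the outcome.

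Some questions remain open. Theorem \ref{thm:global} does not give an explicit test of whether a particular rule is exceptional. The example in Theorem \ref{thm:failure} uses a specially chosen reference measure, and we do not know whether the same failure occurs for every $\mu$. We have also not studied rules that lack full rank, or rates of convergence of estimators.

\appendix

\section{Preliminaries}\label{app:prelim}

We write $\norm{\cdot}_r$ for the $L^r$ norm on $\cU$. Under Assumption \ref{ass:reg}, the norms for $\mu$ and for Lebesgue measure are equivalent. Constants $c,C>0$ may change from line to line.

\subsection{Optimal transport}

A cyclically monotone $q:\cU\to\bR^p$ has a \emph{potential}: a lower semicontinuous convex $\varphi:\cU\to\bR$ with $q(u)\in\partial\varphi(u)$ for all $u$ \citep[Theorem 24.8]{rock}. Then $q=\nabla\varphi$ almost everywhere, and $\varphi$ is unique up to a constant. Let $\sigma$ be an absolutely continuous probability measure on $\cU$, and let $\eta$ be a probability measure with compact support. There is a $\sigma$-almost everywhere unique gradient of a convex function that pushes $\sigma$ to $\eta$ \citep{brenier}. It is called the \emph{optimal transport map}.

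\begin{theorem}\label{thm:caf}
Let $\cU,\cY\subset\bR^p$ be convex bodies. Let $f$ and $g$ be probability densities on $\cU$ and $\cY$ with values in $[1/M,M]$, and let $\nabla\varphi$ be the optimal transport map from $f$ to $g$.
\begin{enumerate}
\item[(i)] The map $\nabla\varphi$ is a homeomorphism from $\cU$ onto $\cY$, and $\norm{\nabla\varphi}_{C^\alpha(\cU)}\le C$. Here $\alpha\in(0,1)$ and $C$ depend only on $\cU$, $\cY$ and $M$.
\item[(ii)] If $f$ and $g$ are H\"older continuous, then $\varphi\in C^2(\Int\cU)$ and $g(\nabla\varphi)\det D^2\varphi=f$ there.
\item[(iii)] If $\cU$ and $\cY$ are balls and $f,g$ are $C^{k,\beta}$ up to the boundary, with $k\ge0$ and $0<\beta<1$, then $\varphi\in C^{k+2,\beta}(\cU)$.
\end{enumerate}
\end{theorem}

Part (i) is the theorem of \citet{caf92b}, applied to the map and to its inverse. Part (ii) is from \citet{caf92a}. For part (iii), see \citet{caf96}, \citet{urbas} and \citet{clw}, or \citet[Theorem 12.50]{villani}. We also need a standard continuity property.

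\begin{proposition}\label{prop:cont}
Let $\cY$ be a convex body. Give the probability densities on $\cU$ with values in $[1/M,M]$ the weak$^*$ topology, and give the probability measures on $\cY$ the weak topology. On the product of these compact metrizable spaces, the optimal transport map is a continuous function with values in $L^1$.
\end{proposition}

\begin{proof}
Let $(f_n,\eta_n)\to(f,\eta)$. The normalized potentials are uniformly Lipschitz, so each subsequence has a further subsequence that converges uniformly to a convex $\varphi$. Along it, the gradients converge almost everywhere and boundedly. Hence $\nabla\varphi$ pushes $f$ to $\eta$, and it is the optimal transport map.
\end{proof}

\subsection{Analytic families of compact operators}

\begin{theorem}[{\citealp[Theorem VI.14]{rs}}]\label{thm:fredholm}
Let $t\mapsto K_t$ be a holomorphic family of compact operators on a Hilbert space, defined on a connected open set $\Omega\subset\mathbb C$. If $I-K_t$ is invertible for one $t$, then it is invertible outside a set that has no limit point in $\Omega$.
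\end{theorem}

\section{An estimate for optimal transport maps}\label{app:ot}

\subsection{Setup and theorem}

Let $\cU,\cY$ be convex bodies. Let $f^0,f^1$ on $\cU$ and $g$ on $\cY$ be H\"older continuous probability densities with values in $[1/M,M]$. Let $\nabla\varphi^i$ be the optimal transport map from $f^i$ to $g$, and put $\kappa\coloneqq\varphi^1-\varphi^0$.

\begin{theorem}\label{thm:ot}
For every $\varepsilon>0$, there are convex sets $K_1,\dots,K_J\subset\cU$ and a constant $C_\varepsilon$, depending only on $(\cU,\cY,M,\varepsilon)$, such that
\[
\norm{\nabla\kappa}_1\le\varepsilon\norm{f^1-f^0}_1+C_\varepsilon\sum_{j=1}^J\Big|\int_{K_j}\kappa\,du\Big|.
\]
\end{theorem}

\citet{cdk} prove Lipschitz stability estimates for optimal transport maps on smooth, uniformly convex domains. On general convex domains the Hessians can be unbounded \citep[see][]{ct}, and our constants use only the H\"older bound on the gradients. The proof combines the linear interpolation of potentials, as in \citet{dm}, the bounded test functions of \citet{bg}, and a trace inequality of the type in \citet[Section 1.4]{mazya}. The idea that finitely many local averages can determine a solution comes from fluid dynamics \citep{jt}.

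\subsection{Proof of Theorem \ref{thm:ot}}

\begin{proof}
Put $\delta\coloneqq\norm{f^1-f^0}_1$ and $H\coloneqq\Delta\varphi^0+\Delta\varphi^1$. By Theorem \ref{thm:caf}(ii), $H$ is continuous and positive on $\Int\cU$. Let $\alpha$ be the exponent in Theorem \ref{thm:caf}(i), and put $s\coloneqq1+\alpha/p$. The constants $C$ below depend only on $(\cU,\cY,M)$.

\medskip\noindent\textbf{Step 1}.
We show that every bounded nondecreasing $\beta\in C^1(\bR)$ satisfies
\begin{equation}\label{eq:energy}
\int\beta'(\kappa)\frac{|\nabla\kappa|^2}{H}\,du\le C\delta\sup|\beta|.
\end{equation}
For $t\in[0,1]$, let $\varphi^t\coloneqq\varphi^0+t\kappa$. Its Hessian is at least half of $D^2\varphi^0$ or half of $D^2\varphi^1$. Hence
\begin{equation}\label{eq:hess}
\det D^2\varphi^t\ge2^{-p}M^{-2},\qquad 0<D^2\varphi^t\le HI.
\end{equation}
Thus $\nabla\varphi^t$ is a $C^1$ diffeomorphism from $\Int\cU$ onto an open set $\Omega_t$. Since $\cY$ is convex, $\Omega_t\subset\cY$.

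For $y\in\cY$, let $u_t(y)$ be a maximizer of $u\cdot y-\varphi^t(u)$ over $\cU$. For $t=0,1$ we take $u_t=(\nabla\varphi^t)^{-1}$. Adding the inequalities that express optimality at $r$ and at $t$ gives $(t-r)(\kappa(u_r)-\kappa(u_t))\ge0$. Hence $t\mapsto\beta(\kappa(u_t(y)))$ is nonincreasing.

If $y\in\Omega_t$, the maximizer is unique and solves $\nabla\varphi^t(u)=y$. By the implicit function theorem, the set of such $(t,y)$ is relatively open, and $\partial_tu_t=-(D^2\varphi^t)^{-1}\nabla\kappa$ on it. The total decrease of a nonincreasing function is at least the integral of the absolute value of its derivative. Therefore
\[
\beta(\kappa(u_0(y)))-\beta(\kappa(u_1(y)))\ge\int_0^1 1\{y\in\Omega_t\}\big[\beta'(\kappa)\,\nabla\kappa\cdot(D^2\varphi^t)^{-1}\nabla\kappa\big](u_t(y))\,dt.
\]
Integrate against $g(y)\,dy$. The left side becomes $\int\beta(\kappa)(f^0-f^1)\,du\le\delta\sup|\beta|$. On the right side, substitute $y=\nabla\varphi^t(u)$ and use $g\ge1/M$ and \eqref{eq:hess}. This proves \eqref{eq:energy}.

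\medskip\noindent\textbf{Step 2}.
For $v\in\cU$ and $r>0$, we have
\begin{equation}\label{eq:morrey}
\int_{\cU\cap B(v,r)}H\,du\le Cr^{p-1+\alpha}.
\end{equation}
Indeed, $H$ is the divergence of $\sum_{i=0,1}(\nabla\varphi^i-\nabla\varphi^i(v))$, which is bounded by $Cr^\alpha$ on $\cU\cap B(v,r)$. Apply the divergence theorem on convex polytopes that exhaust the interior of this set. Their surface areas are at most that of the ball, which gives \eqref{eq:morrey}. In particular, $\int H\,du\le C$.

\medskip\noindent\textbf{Step 3}.
Let $k\coloneqq(\int|\kappa|^sH\,du)^{1/s}$. We may assume $k>0$. Take $\beta(t)=\int_0^t(k+|r|)^{-s}dr$, so that $\sup|\beta|=k^{1-s}/(s-1)$. The Cauchy--Schwarz inequality and \eqref{eq:energy} give
\begin{equation}\label{eq:cs}
\norm{\nabla\kappa}_1^2\le\int\beta'(\kappa)\frac{|\nabla\kappa|^2}{H}\,du\int(k+|\kappa|)^sH\,du\le C\delta k^{1-s}k^s=C\delta k.
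\end{equation}

\medskip\noindent\textbf{Step 4}.
For $0<h\le1$, let $(v_j)_{j\le J}$ be a maximal $h$-separated subset of $\cU$, and put $K_j\coloneqq\cU\cap B(v_j,h)$. These sets cover $\cU$, and each point lies in at most $3^p$ of them. By convexity, each has volume at least $ch^p$. Let $\bar\kappa_j$ be the average of $\kappa$ over $K_j$. By \citet[Lemma 7.16]{gt},
\[
|\kappa(u)-\bar\kappa_j|\le C\int_{K_j}|u-v|^{1-p}|\nabla\kappa(v)|\,dv\quad\text{for almost all }u\in K_j.
\]
Since $p-1+\alpha-(p-1)s=\alpha/p>0$, summing \eqref{eq:morrey} over dyadic annuli around $v\in K_j$ gives
\[
\int_{K_j}|u-v|^{(1-p)s}H(u)\,du\le Ch^{\alpha/p}.
\]
By Minkowski's integral inequality, the norm of $\kappa-\bar\kappa_j$ in $L^s(K_j,H\,du)$ is therefore at most $Ch^\gamma\int_{K_j}|\nabla\kappa|\,du$, where $\gamma\coloneqq\alpha/(ps)$. Summing over $j$ yields $k\le C(h^\gamma\norm{\nabla\kappa}_1+\sum_j|\bar\kappa_j|)$. With \eqref{eq:cs} and the inequality of arithmetic and geometric means, we obtain
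\[
\norm{\nabla\kappa}_1\le\frac{\varepsilon}{2}\delta+\frac{C}{2\varepsilon}\Big(h^\gamma\norm{\nabla\kappa}_1+\sum_j|\bar\kappa_j|\Big).
\]
Choosing $h$ with $Ch^\gamma\le\varepsilon$ completes the proof.
\end{proof}

\section{Proofs}\label{app:proofs}

For $q\in\cI(\pi)$, let $\varphi_d$ and $\varphi_d^*$ be potentials of $q_d$ and $q_d^*$. Let $\lambda>0$ be a lower bound on the eigenvalues of all $Dq_d^*$. By Assumption \ref{ass:reg}, $q_d^*$ is bi-Lipschitz, and $\nu_d\coloneqq(q_d^*)_\#\mu$ has a positive Lipschitz density on $\cY_d$. Three lemmas are stated where they are first needed and are proved at the end.

\subsection{Proof of Theorem \ref{thm:local}}

\begin{proof}
The first lemma describes an alternative as a relabeling of ranks.

\begin{lemma}\label{lem:rep}
Let $\pi\in\cS$ have full rank, and let $q\in\cI(\pi)$. There are measurable maps $T_d,S_d:\cU\to\cU$ and functions $w_d\ge0$, determined by $q$ and $q^*$, for which the following hold almost everywhere.
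\begin{enumerate}
\item[(a)] We have $q_d\circ T_d=q_d^*$, $S_d\circ T_d=\id$ and $(T_d)_\#\mu=w_d\mu$. Also, $q_d=q_d^*\circ S_d$ where $w_d>0$, and $S_d=\id$ where $w_d=0$.
\item[(b)] With $S=(S_d)_d$ and $w=(w_d)_d$, we have $\Pi(S(v))w(v)=\one$. For all $z$ and all bounded measurable $\psi$,
\begin{equation}\label{eq:weak}
\sum_d\int\pi_{d,z}\,(\psi\circ T_d-\psi)\,d\mu=0.
\end{equation}
\item[(c)] The difference $\kappa_d\coloneqq\varphi_d-\varphi_d^*$ satisfies $\kappa_d-\kappa_d\circ T_d\ge\frac\lambda2|T_d-\id|^2$.
\end{enumerate}
\end{lemma}

The second lemma shows that alternatives which approach the truth produce a solution of the linearized system. Its proof supplies the compactness that \eqref{eq:cone} would otherwise impose.

\begin{lemma}\label{lem:blowup}
Let $\pi^n\to\pi$ in $\cS$, where $\pi$ has full rank. Let $q^n\in\cI(\pi^n)\setminus\{q^*\}$ converge to $q^*$ in $L^1$. Along a subsequence, there are $\varepsilon_n>0$ and a nonzero $\kappa\in\cN(\pi)$ such that, for all $d$ and all $\psi\in C^\infty(\bR^p)$,
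\begin{equation}\label{eq:limit}
\frac{\psi\circ T_d^n-\psi}{\varepsilon_n}\to-\nabla\psi\cdot A_d\nabla\kappa_d\quad\text{weakly in }L^2.
\end{equation}
\end{lemma}

Claim (i) follows from Lemma \ref{lem:blowup} with $\pi^n=\pi$.

For claim (ii), give $\cH$ the inner product $\langle\kappa,\chi\rangle\coloneqq\sum_d\int\nabla\chi_d\cdot A_d\nabla\kappa_d\,d\mu$. By Poincar\'e's inequality, its norm is equivalent to the $H^1$ norm. If $\pi$ has full rank, the matrix
\[
\Gamma(u)\coloneqq\Pi(u)\big(\Pi(u)^\top\Pi(u)\big)^{-1}
\]
is Lipschitz in $u$. For $\chi\in(H^1)^m$, the functions $\psi_z\coloneqq(\Gamma\chi)_z$ satisfy $\sum_z\pi_{d,z}\psi_z=\chi_d$. Hence $\sum_z\pi_{d,z}\nabla\psi_z=\nabla\chi_d-\sum_z\psi_z\nabla\pi_{d,z}$. Use $\psi_z$ in equation $z$ of \eqref{eq:linear} and sum over $z$. For $\kappa\in\cN(\pi)$, this gives
\begin{equation}\label{eq:K}
\langle\kappa,\chi\rangle=\sum_{d,z}\int(\Gamma\chi)_z\,\nabla\pi_{d,z}\cdot A_d\nabla\kappa_d\,d\mu.
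\end{equation}
Define an operator $K_\pi$ on $\cH$ by letting $\langle K_\pi\kappa,\chi\rangle$ be the right side of \eqref{eq:K}. This expression is bounded by $C\norm{\nabla\kappa}_2\norm{\chi}_2$, so $K_\pi$ is compact by Rellich's theorem. It depends continuously on $\pi$ in the operator norm. Since $\cN(\pi)\subset\ker(I-K_\pi)$, the space $\cN(\pi)$ is finite-dimensional.

For openness, let $\pi^n\to\pi$, and let $\kappa^n\in\cN(\pi^n)$ be unit vectors. Since $\kappa^n=K_{\pi^n}\kappa^n=K_\pi\kappa^n+o(1)$, a subsequence converges in $\cH$. The limit is a unit vector in $\cN(\pi)$. Thus a full-rank limit of incomplete rules is incomplete.

For density, fix a full-rank $\pi$ and a point $u_0\in\cU$. For $t\in[0,1]$, define the rule
\[
\pi^t(u)\coloneqq\sum_{j=0}^n\binom njt^j(1-t)^{n-j}\,\pi\Big(u_0+\frac jn(u-u_0)\Big).
\]
It differs from $\pi(u_0+t(u-u_0))$ by at most $Cn^{-1/2}$. Fix $n$ so large that $\pi^t$ has full rank for all $t\in[0,1]$. Since $\pi^t$ is a polynomial in $t$ with Lipschitz coefficients, $K_{\pi^t}$ extends holomorphically, on the complexification of $\cH$, to a connected complex neighborhood of $[0,1]$. The rule $\pi^0$ is constant, so $K_{\pi^0}=0$. By Theorem \ref{thm:fredholm}, $\pi^t$ is complete for all but finitely many $t\in[0,1]$. Finally, $\pi^t\to\pi$ in $\cS$ as $t\to1$.
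\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}

\begin{proof}
Relevance makes all alternatives regular, with uniform bounds.

\begin{lemma}\label{lem:relevance}
Let $\pi\in\cS$ be relevant.
\begin{enumerate}
\item[(a)] The rule $\pi$ has full rank, and all rules near $\pi$ are relevant.
\item[(b)] There is $M<\infty$ such that the following hold for all $q,\tilde q\in\cI(\pi)$, after changes on null sets. The map $q_d$ is the optimal transport map from $w_d\mu$ to $\nu_d$, and $T_d$ is a homeomorphism of $\cU$. The function $w_d$ is H\"older continuous with values in $[1/M,M]$. At every point, $|S-\tilde S|+|w-\tilde w|\le M|q-\tilde q|$.
\item[(c)] If $\pi^n\to\pi$ and $q^n\in\cI(\pi^n)$, then a subsequence of $q^n$ converges uniformly to an element of $\cI(\pi)$.
\end{enumerate}
\end{lemma}

Continuity and compactness follow from (b) and (c). Normalize the potentials by $\int\varphi_d\,d\mu=0$. For each $d$, apply Theorem \ref{thm:ot} with $f^0=w_d\rho$, $f^1=\tilde w_d\rho$ and the density of $\nu_d$. Let $P(q)$ list the integrals of $\varphi_d$ over the resulting sets $K_j$, for all $d$ and $j$. By (b),
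\[
\norm{q-\tilde q}_1\le C\varepsilon\norm{q-\tilde q}_1+C_\varepsilon|P(q)-P(\tilde q)|,
\]
where $C$ does not depend on $\varepsilon$. Taking $\varepsilon=1/(2C)$ gives the upper bound. The lower bound follows from Poincar\'e's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}

\begin{proof}
We prove claim (ii) in four steps and then deduce claim (i). Fix $\pi\in\cR$.

\medskip\noindent\textbf{Step 1}.
Let $\Xi$ be the disjoint union of $\cI(\pi^-)\setminus\{q^*\}$, with the $L^1$ metric, and the unit sphere of $\cN(\pi^-)$. By Theorems \ref{thm:local}(ii) and \ref{thm:finite}, there is $N$ such that each of the two pieces is bi-Lipschitz equivalent to a subset of $\bR^N$. For $\xi\in\Xi$, a Lipschitz map $\tau:\cU\to\bR^m$ and a polynomial $\psi$, define
\[
B_\xi(\tau,\psi)\coloneqq\sum_d\int\tau_d\,L_d^\xi\psi\,d\mu,\qquad
L_d^\xi\psi\coloneqq\begin{cases}\psi\circ T_d-\psi&\text{if }\xi=q,\\ \nabla\psi\cdot A_d\nabla\kappa_d&\text{if }\xi=\kappa.\end{cases}
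\]
Suppose that $\pi^b\in\cR\setminus\cG$. Since $\cI(\pi^b)\subset\cI(\pi^-)$ and $\cN(\pi^b)\subset\cN(\pi^-)$, equations \eqref{eq:weak} and \eqref{eq:linear} give some $\xi\in\Xi$ with
\begin{equation}\label{eq:bad}
B_\xi(b,\psi)=-B_\xi(\pi_{\cdot,\bar z},\psi)\quad\text{for all polynomials }\psi.
\end{equation}
In particular, there is nothing to prove if $\Xi$ is empty.

For fixed $(\tau,\psi)$, the function $\xi\mapsto B_\xi(\tau,\psi)$ is Lipschitz on each piece. This is clear on the sphere. On the other piece it follows from Lemma \ref{lem:relevance}(b), because
\[
\int\tau_d\,(\psi\circ T_d)\,d\mu=\int(\tau_d\circ S_d)\,w_d\,\psi\,d\mu.
\]

\medskip\noindent\textbf{Step 2}.
Let $r_n(\xi)$ be the rank of the bilinear form $B_\xi(b,\psi)$, where $b\in\cP_n$ and $\psi$ is any polynomial. It is nondecreasing in $n$. We show that $r_n(\xi)\to\infty$ for each $\xi$. We can take $b_d=-b_0$ to be any polynomial and the other coordinates of $b$ to be zero, and polynomials are dense in $L^2$. Hence it suffices to find $d$ such that $L_d^\xi-L_0^\xi$ has infinite rank on the polynomials.

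Let $\xi=q$. If all $T_d$ were equal to one map $T$, then \eqref{eq:weak} would give $T_\#\mu=\mu$. Integrating Lemma \ref{lem:rep}(c) would then give $T=\id$ and $q=q^*$. Hence $T_d\ne T_0$ for some $d$. By continuity, there is a nonempty open $O\subset\cU$ with $T_d(O)\cap T_0(O)=\emptyset$. The operator $\psi\mapsto\psi\circ T_d-\psi\circ T_0$ is bounded on $C(\cU)$. It is injective on the functions supported in the open set $T_d(O)$, so it has infinite rank. The same is then true on the dense subspace of polynomials.

Let $\xi=\kappa$. If all fields $A_d\nabla\kappa_d$ were equal, then \eqref{eq:linear} with $\psi=\kappa_d$ would give $\kappa_d=0$ for every $d$. Hence, for some $d$ and $i$, the $i$th coordinate $h$ of $A_d\nabla\kappa_d-A_0\nabla\kappa_0$ is nonzero on a set of positive measure. The operator $L_d^\xi-L_0^\xi$ maps the monomial $(u^i)^j$ to $j(u^i)^{j-1}h$. For $j\ge1$ these functions are linearly independent, because a nonzero polynomial vanishes only on a null set.

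\medskip\noindent\textbf{Step 3}.
We show that $\inf_{\xi\in\Xi}r_n(\xi)\to\infty$. Otherwise, there are $R$ and $\xi_n\in\Xi$ with $r_n(\xi_n)<R$ for all $n$. By compactness, along a subsequence either $\xi_n$ converges in $\Xi$, or $\xi_n\in\cI(\pi^-)$ converges to $q^*$. In both cases, along a further subsequence, nonzero multiples of $B_{\xi_n}$ converge pointwise to $B_\xi$ for some $\xi\in\Xi$. This follows from Step 1 in the first case and from Lemma \ref{lem:blowup} in the second.

By Step 2, there are $b^1,\dots,b^R\in\bigcup_n\cP_n$ and polynomials $\psi^1,\dots,\psi^R$ with $\det(B_\xi(b^i,\psi^j))\ne0$. The same determinant is then nonzero for $B_{\xi_n}$ for arbitrarily large $n$. This contradicts $r_n(\xi_n)<R$.

\medskip\noindent\textbf{Step 4}.
Put $R\coloneqq N+k$, and let $n$ be so large that $r_n\ge R$ on $\Xi$. Fix a basis of $\cP_n$. Each choice of $R$ basis elements and $R$ monomials defines a minor of $B_\xi$. The open sets on which these countably many minors are nonzero cover $\Xi$. On each such set, \eqref{eq:bad} and Cramer's rule express $R$ coordinates of $b$ as a locally Lipschitz function of $\xi$ and of the other $\dim\cP_n-R$ coordinates. Thus the set in claim (ii) is covered by countably many Lipschitz images of subsets of a Euclidean space of dimension
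\[
N+\dim\cP_n-R=\dim\cP_n-k.
\]
Lipschitz maps do not increase Hausdorff dimension, which proves claim (ii).

\medskip\noindent\textbf{Step 5}.
For density, take $\pi\in\cR$ and replace $\pi_{d,\bar z}$ by $(1-\varepsilon)\pi_{d,\bar z}+\varepsilon/m$, with $\varepsilon>0$ small. Then $\pi^b\in\cR$ for all small $b\in\cP_n$. By claim (ii) with $k=1$, for large $n$ almost all of these rules lie in $\cG$.

For openness, let $\pi^n\to\pi\in\cG$. The rule $\pi$ is relevant because $\pi^-$ is. By Lemma \ref{lem:relevance}(a) and Theorem \ref{thm:local}(ii), $\pi^n$ lies in $\cR$ and is complete for large $n$. Suppose that there is $q^n\in\cI(\pi^n)\setminus\{q^*\}$ for infinitely many $n$. By Lemma \ref{lem:relevance}(c), a subsequence converges to an element of $\cI(\pi)$, which must be $q^*$. Lemma \ref{lem:blowup} then contradicts the completeness of $\pi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:failure}}

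\begin{proof}
We first construct two observationally equivalent step functions. We then show that both persist when the data are smoothed and perturbed. Let $\cZ=\cD$.

\medskip\noindent\textbf{Step 1}.
We construct $\mu$. Let $a\coloneqq(5,1,5,1)$. A threshold vector $t=(t^1,t^2)\in\bR^6$ consists of two increasing triples. The triple $t^k$ cuts $\bR^p$ into four bands $I_1^k,\dots,I_4^k$, in increasing order of the coordinate $u^k$. For a finite measure $\sigma$, put $\sigma_{ij}\coloneqq\sigma(I_i^1\cap I_j^2)$, and define $x(t)=(x^1,x^2)\in\bR^4\times\bR^4$ by
\[
x_i^1\coloneqq\sum_j\frac{\sigma_{ij}}{a_i+a_j},\qquad x_j^2\coloneqq\sum_i\frac{\sigma_{ij}}{a_i+a_j}.
\]
Then
\begin{equation}\label{eq:mass}
a\cdot(x^1+x^2)=\sigma(\bR^p).
\end{equation}
Let both triples of $t^A$ be $(4,8,12)$, and let both triples of $t^B$ be $(2,6,10)$. We seek a smooth positive density on a ball with two properties:
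\begin{enumerate}
\item[(P1)] $x(t^A)=x(t^B)$;
\item[(P2)] $x$ is $C^1$ near $t^A$ and $t^B$, and its derivative at these points is injective.
\end{enumerate}

The standard Gaussian measure satisfies (P2). To see this, differentiate in a direction $\dot t$, and let $\zeta_i^k$ be the logarithmic derivative of the mass of $I_i^k$. Since the coordinates are independent, $\dot\sigma_{ij}=\sigma_{ij}(\zeta_i^1+\zeta_j^2)$. Hence
\[
\zeta^1\cdot\dot x^1+\zeta^2\cdot\dot x^2=\sum_{i,j}\frac{\sigma_{ij}(\zeta_i^1+\zeta_j^2)^2}{a_i+a_j}.
\]
If $\dot x=0$, then $\zeta^1$ and $\zeta^2$ are constant vectors. They are zero because the masses of the bands sum to one, and so $\dot t=0$. The derivatives of $\sigma_{ij}$ are integrals of the density over pieces of the threshold hyperplanes. Therefore (P2) also holds for the restriction $\sigma_0$ of the Gaussian measure to a large ball $\cU$ centered at the origin. We take its radius to be at least $20$.

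Suppose that $\sigma$ is invariant under the exchange of $u^1$ and $u^2$. Then $x^1=x^2$ at $t^A$ and at $t^B$. Thus (P1) says that $\Lambda(\sigma)\coloneqq x^1(t^B)-x^1(t^A)$ vanishes, and \eqref{eq:mass} gives $a\cdot\Lambda(\sigma)=0$. Consider the following point masses, whose other coordinates are zero.
\[
\begin{array}{c|c|c}
(u^1,u^2)&\text{mass at each point}&\Lambda\\ \hline
(1,11),\ (11,1)&15&(1,\ 0,\ -3/2,\ 5/2)\\
(7,13),\ (13,7)&9&(0,\ -9/2,\ 3/2,\ -3)\\
(3,3)&10&(-1,\ 5,\ 0,\ 0)\\
(7,7)&1&(0,\ -1/2,\ 1/10,\ 0)\\
(11,11)&1&(0,\ 0,\ -1/10,\ 1/2)
\end{array}
\]
The five vectors sum to zero, and the last three span the orthogonal complement of $a$. Replace each point mass by a smooth radial bump of radius $1/2$ with the same mass. The bumps stay away from all thresholds. Hence they have the same $\Lambda$, and they do not contribute to the derivative of $x$. Add $\varepsilon\sigma_0$, and change the last three masses by $O(\varepsilon)$ so as to cancel $\varepsilon\Lambda(\sigma_0)$. For small $\varepsilon>0$, these masses remain positive. After normalization, we obtain a measure $\mu$ with a smooth positive density on $\cU$ that satisfies (P1) and (P2).

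\medskip\noindent\textbf{Step 2}.
We express observational equivalence as a fixed-point problem. Let $\cY$ be the closed ball of radius $5$ centered at the origin, and let $e_1,e_2$ be the first two unit vectors. Choose a smooth $\hat a:\cY\to[1,5]$ with $\hat a(ie_1)=\hat a(ie_2)=a_i$ for $i=1,\dots,4$. Define
\[
g^\circ_{d,d}\coloneqq\hat a+\tfrac12,\quad g^\circ_{d,1-d}\coloneqq\hat a-\tfrac12\quad(d=0,1),\qquad g^\circ_{d,d}\coloneqq1\quad(d\ge2),
\]
and let all other $g^\circ_{d,z}$ be zero. Let $\eta_0^\circ$ and $\eta_1^\circ$ be the probability measures proportional to $\sum_ix_i^1(t^A)\delta_{ie_1}$ and $\sum_jx_j^2(t^A)\delta_{je_2}$. For $d\ge2$, let $\eta_d^\circ\coloneqq\delta_0$.

Consider nonnegative continuous functions $g=(g_{d,z})$ and probability measures $\eta=(\eta_d)$ on $\cY$. For $\vy\in\cY^m$, put $G(\vy)\coloneqq(g_{d,z}(y_d))_{z,d}$ and $W(\vy)\coloneqq G(\vy)^{-1}\one$. For $g=g^\circ$, we have $\det G=\hat a(y_0)+\hat a(y_1)$ and
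\[
W_0^\circ=W_1^\circ=\frac1{\hat a(y_0)+\hat a(y_1)},\qquad W_d^\circ=1\quad(d\ge2).
\]
Averages of these matrices have the same form, with determinant at least $2$. We restrict $g$ to a uniform neighborhood of $g^\circ$ in which all $G(\vy)$ and all their averages are invertible and $1/20\le W_d\le2$. We extend $W$ to $(\bR^p)^m$ by projecting onto $\cY^m$.

For $q\in L^1(\cU;\bR^p)^m$, let $\Phi_{g,\eta}(q)_d$ be the optimal transport map from the probability measure proportional to $W_d(q)\mu$ to $\eta_d$. If $q$ is a fixed point of $\Phi_{g,\eta}$, then $\pi^q_{d,z}\coloneqq g_{d,z}(q_d)W_d(q)$ is a selection rule, and
\[
(q_d)_\#(\pi^q_{d,z}\mu)=c_d\,g_{d,z}\,\eta_d,\qquad c_d\coloneqq\int W_d(q)\,d\mu.
\]
Taking total masses and summing over $d$ gives $\sum_dc_d\int g_{d,z}\,d\eta_d=1$ for all $z$. The matrix of this system is an average of the $G(\vy)$, so $c$ does not depend on $q$. Therefore all fixed points of $\Phi_{g,\eta}$ generate the same observed distribution.

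\medskip\noindent\textbf{Step 3}.
We show that $\Phi_{g,\eta}$ has two distinct fixed points whenever $g$ is uniformly close to $g^\circ$ and $\eta$ is weakly close to $\eta^\circ$. Write $\Phi_\circ\coloneqq\Phi_{g^\circ,\eta^\circ}$. By Proposition \ref{prop:cont}, $\Phi_{g,\eta}$ is continuous and has a relatively compact range. By uniform continuity in that proposition,
\begin{equation}\label{eq:unif}
\sup_q\norm{\Phi_{g,\eta}(q)-\Phi_\circ(q)}_1\to0\quad\text{as }(g,\eta)\to(g^\circ,\eta^\circ).
\end{equation}

Let $\iota(t)$ be the vector $q$ with $q_0=ie_1$ on $I_i^1$, $q_1=je_2$ on $I_j^2$, and $q_d=0$ for $d\ge2$. These maps are gradients of convex functions, and $\iota$ is continuous into $L^1$. Let $E(t,q)\in\bR^6$ list the masses of the bands $I_i^k$, $i\le3$, under the probability measure proportional to $W_0^\circ(q)\mu$. The function $E$ is continuous, and it is Lipschitz in $q\in L^1$ uniformly in $t$. Moreover,
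\[
E(t,\iota(t))=\frac{(x_1^1,x_2^1,x_3^1,x_1^2,x_2^2,x_3^2)}{\sum_ix_i^1},\qquad\sum_ix_i^1=\sum_jx_j^2.
\]
By (P1), this function has the same value $\bar E$ at $t^A$ and at $t^B$. By the uniqueness of optimal transport maps,
\begin{equation}\label{eq:step}
E(t,q)=\bar E\quad\Longrightarrow\quad\Phi_\circ(q)=\iota(t).
\end{equation}

The derivative $Q$ of $t\mapsto E(t,\iota(t))$ at $t^A$ is invertible. Indeed, $Q\dot t=0$ implies that $\dot x$ is a multiple of $x$. Then $\dot x=0$ by \eqref{eq:mass}, and $\dot t=0$ by (P2). On the closed convex set $\{(t,r)\mid|t-t^A|\le\delta,\ \norm r_1\le\delta'\}$, consider the continuous map
\[
(t,r)\mapsto\Big(t-Q^{-1}\big(E(t,\iota(t)+r)-\bar E\big),\ (\Phi_{g,\eta}-\Phi_\circ)(\iota(t)+r)\Big).
\]
Its first component is within $o(\delta)+C\delta'$ of $t^A$. Choose $\delta$ small, and then $\delta'$ small, so that this is at most $\delta$. By \eqref{eq:unif}, the second component has norm at most $\delta'$ for all $(g,\eta)$ near $(g^\circ,\eta^\circ)$. The range is relatively compact, so Schauder's theorem gives a fixed point $(t,r)$.

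For $q\coloneqq\iota(t)+r$, we have $E(t,q)=\bar E$. By \eqref{eq:step}, $\Phi_{g,\eta}(q)=\iota(t)+r=q$. This fixed point is close to $\iota(t^A)$. The same argument gives a fixed point close to $\iota(t^B)$. The two are distinct if $\delta$ and $\delta'$ are small.

\medskip\noindent\textbf{Step 4}.
Fix measures $\eta_d$ with smooth positive densities on $\cY$, so close to $\eta_d^\circ$ that Step 3 applies to $(g,\eta)$ for all $g$ near $g^\circ$. Let $q^*$ be a fixed point of $\Phi_{g^\circ,\eta}$. By Theorem \ref{thm:caf}(i), each $q_d^*$ is a H\"older homeomorphism onto $\cY$, so $w^*\coloneqq W^\circ(q^*)$ is H\"older continuous. Each application of Theorem \ref{thm:caf}(iii) gains one derivative of $q^*$, so $q^*$ is smooth on $\cU$. By part (ii) of that theorem, $\det Dq_d^*$ is bounded away from zero. Hence Assumption \ref{ass:reg} holds.

Let $\cO$ be a small neighborhood in $\cS$ of the rule $(g^\circ_{d,z}(q_d^*)w_d^*)_{d,z}$. For $\pi\in\cO$, put
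\[
g_{d,z}\coloneqq(\pi_{d,z}/w_d^*)\circ(q_d^*)^{-1},
\]
which is uniformly close to $g^\circ_{d,z}$. The matrix $\Pi(\vu)$ equals $G((q_d^*(u_d))_d)$ up to positive column factors. Hence it is invertible, and $\pi$ is relevant because $W>0$.

Since $G(q^*)w^*=\one$, we have $W(q^*)=w^*$. Thus $q^*$ is a fixed point of $\Phi_{g,\eta}$, with $\pi^{q^*}=\pi$. By Step 3 there is another fixed point $q$, and $q\in\cI(\pi)$ by Step 2. Since $W$ is Lipschitz, and smooth on $\cY^m$ if $\pi$ is smooth, the regularity of $q$ follows from Theorem \ref{thm:caf} as above.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rep}}

\begin{proof}
The conjugate $y\mapsto\sup_{u\in\cU}(u\cdot y-\varphi_d(u))$ is finite and convex on $\bR^p$. Its gradient $r_d$ exists almost everywhere and takes values in $\cU$. Since $v$ is a subgradient of the conjugate at $q_d(v)$, we have $r_d(q_d(v))=v$ whenever $r_d$ exists at $q_d(v)$. Put $T_d\coloneqq r_d\circ q_d^*$.

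Let $\tilde\pi$ be as in \eqref{eq:equiv}, and let $E_d\coloneqq\{\sum_z\tilde\pi_{d,z}>0\}$. Full rank implies that $\sum_z\pi_{d,z}>0$ on $\cU$. Hence $q_d$ pushes $\sum_z\tilde\pi_{d,z}\mu$ to a measure equivalent to Lebesgue measure on $\cY_d$. For almost all $v\in E_d$, it follows that $q_d(v)\in\cY_d$ and $r_d(q_d(v))=v$.

Define $S_d\coloneqq(q_d^*)^{-1}\circ q_d$ on $E_d$ and $S_d\coloneqq\id$ elsewhere. Then $T_d\circ S_d=\id$ almost everywhere on $E_d$, and \eqref{eq:equiv} gives
\begin{equation}\label{eq:push}
(S_d)_\#(\tilde\pi_{d,z}\mu)=\pi_{d,z}\mu,\qquad(T_d)_\#(\pi_{d,z}\mu)=\tilde\pi_{d,z}\mu.
\end{equation}
The identities $S_d(T_d(u))=u$ and $q_d(T_d(u))=q_d^*(u)$ hold at $u=S_d(v)$ for almost all $v\in E_d$. By the first equation in \eqref{eq:push}, summed over $z$, they hold for almost all $u$. By the second, $(T_d)_\#\mu$ has a density $w_d$ with respect to $\mu$, and $\tilde\pi_{d,z}=(\pi_{d,z}\circ S_d)w_d$. In particular, $E_d=\{w_d>0\}$ up to a null set. This proves (a). Part (b) follows by summing over $d$, since $\sum_d\tilde\pi_{d,z}=1$.

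Part (c) is the strong convexity argument of Ambrosio reported in \citet{gigli}. Put $v\coloneqq T_d(u)$ and $y\coloneqq q_d^*(u)=q_d(v)$, and add the inequalities
\[
\varphi_d(u)-\varphi_d(v)\ge y\cdot(u-v),\qquad
\varphi_d^*(v)-\varphi_d^*(u)\ge y\cdot(v-u)+\frac\lambda2|v-u|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:blowup}}

\begin{proof}
Passing to a subsequence, we may assume that every $\pi^n$ has full rank and that $q^n\to q^*$ almost everywhere. The constants below do not depend on $n$.

\medskip\noindent\textbf{Step 1}.
We show that $T_d^n\to\id$ in $L^\infty$. Otherwise, along a subsequence there are $u_n\to u$ and $v_n\to v\ne u$ with $q_d^n(v_n)=q_d^*(u_n)$. By monotonicity, $(q_d^n(x)-q_d^*(u_n))\cdot(x-v_n)\ge0$ for all $x\in\cU$. In the limit,
\[
(q_d^*(x)-q_d^*(u))\cdot(x-v)\ge0
\]
for almost all $x$, and hence for all $x$ by continuity. At $x=(u+v)/2$, this contradicts the strict monotonicity of $q_d^*$.

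By Lemma \ref{lem:rep}(a), $S_d^n\to\id$ in $L^\infty$ as well. Therefore $\Pi^n(S^n(v))\to\Pi(v)$ in $L^\infty$. Since $\Pi(v)\one=\one$, Lemma \ref{lem:rep}(b) gives
\[
\Pi^n(S^n(v))\,(w^n(v)-\one)=\big(\Pi(v)-\Pi^n(S^n(v))\big)\one.
\]
By full rank, $w^n\to\one$ in $L^\infty$. We may thus assume that $1/2\le w_d^n\le2$. Then $q_d^n=q_d^*\circ S_d^n$ almost everywhere, and $\kappa_d^n\coloneqq\varphi_d^n-\varphi_d^*$ is Lipschitz. Normalize it by $\int\kappa_d^n\,d\mu=0$.

\medskip\noindent\textbf{Step 2}.
Put $\varepsilon_n\coloneqq\norm{\kappa^n}_2>0$ and $\theta_n^2\coloneqq\sum_d\int|T_d^n-\id|^2d\mu$. We show that
\begin{equation}\label{eq:reverse}
\theta_n\le C\varepsilon_n,\qquad\norm{\nabla\kappa^n}_2\le C\varepsilon_n.
\end{equation}
We drop the index $n$ in this step. Let $(\psi_z)_z\coloneqq\Pi(\Pi^\top\Pi)^{-1}\kappa$, so that $\sum_z\pi_{d,z}\psi_z=\kappa_d$ and $|\psi_z|\le C|\kappa|$. Use $\psi_z$ in equation $z$ of \eqref{eq:weak} and sum over $z$. This gives
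\[
\sum_d\int(\kappa_d-\kappa_d\circ T_d)\,d\mu=\sum_{d,z}\int(\pi_{d,z}-\pi_{d,z}\circ T_d)\,(\psi_z\circ T_d)\,d\mu.
\]
By Lemma \ref{lem:rep}(c), the left side is at least $\lambda\theta^2/2$. The right side is at most $C\theta\varepsilon$, because $\pi$ is Lipschitz and $w_d\le2$. Hence $\theta\le C\varepsilon$. Next, $\nabla\kappa_d\circ T_d=q_d^*-q_d^*\circ T_d$ and $w_d\ge1/2$, so $\norm{\nabla\kappa}_2\le C\theta$. This proves \eqref{eq:reverse}.

\medskip\noindent\textbf{Step 3}.
By \eqref{eq:reverse} and Rellich's theorem, a subsequence of $\kappa^n/\varepsilon_n$ converges weakly in $H^1$ and strongly in $L^2$. Its limit $\kappa\in\cH$ satisfies $\norm\kappa_2=1$.

Fix $d$ and a smooth $\psi$. Let $h_n(v)$ and $J_n(v)$ be the averages of $\nabla\psi$ and $Dq_d^*$ over the segment from $v$ to $S_d^n(v)$. Then
\[
\psi\circ S_d^n-\psi=h_n\cdot(S_d^n-\id),\qquad\nabla\kappa_d^n=J_n(S_d^n-\id).
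\]
For a continuous function $\chi$, the change of variables $v=T_d^n(u)$ gives
\[
\int\chi\,\frac{\psi\circ T_d^n-\psi}{\varepsilon_n}\,d\mu
=-\int(\chi\circ S_d^n)\,w_d^n\;h_n\cdot J_n^{-1}\frac{\nabla\kappa_d^n}{\varepsilon_n}\,d\mu.
\]
By Step 1, the functions $\chi\circ S_d^n$, $w_d^n$, $h_n$ and $J_n^{-1}$ converge in $L^\infty$ to $\chi$, $1$, $\nabla\psi$ and $A_d$. Hence the right side tends to $-\int\chi\,\nabla\psi\cdot A_d\nabla\kappa_d\,d\mu$. The quotients in \eqref{eq:limit} are bounded in $L^2$ by \eqref{eq:reverse}, so \eqref{eq:limit} follows.

Finally, divide \eqref{eq:weak} for $(\pi^n,q^n)$ by $\varepsilon_n$ and let $n\to\infty$. This gives \eqref{eq:linear} for smooth $\psi$, and for all $\psi\in H^1$ by density. Thus $\kappa\in\cN(\pi)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:relevance}}

\begin{proof}
Let $\Sigma(\pi)\coloneqq\{(\vu,w)\mid w\ge0,\ \Pi(\vu)w=\one\}$. For $(\vu,w)\in\Sigma(\pi)$, the matrix $\Pi(\vu)$ has rank $m$. Otherwise we could move $w$ along a null vector until a first coordinate vanishes, contradicting relevance. Since $\Pi(u)\one=\one$, the rule has full rank.

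Hence the column sums $\sum_z\pi_{d,z}$ are bounded away from zero. It follows that the sets $\Sigma(\hat\pi)$ are uniformly bounded for $\hat\pi$ near $\pi$. If $\pi^n\to\pi$, every limit point of a sequence of elements of $\Sigma(\pi^n)$ lies in $\Sigma(\pi)$, where $w>0$ and the rank is $m$. Therefore there is $M$ with the following property. For all $\hat\pi$ near $\pi$ and all $(\vu,w)\in\Sigma(\hat\pi)$, we have $1/M\le w_d\le M$, and the smallest singular value of $\hat\Pi(\vu)$ is at least $1/M$. This proves (a). For two elements of $\Sigma(\pi)$, the identity $\Pi(\vu)(w-\tilde w)=(\Pi(\tilde\vu)-\Pi(\vu))\tilde w$ gives
\begin{equation}\label{eq:wlip}
|w-\tilde w|\le C|\vu-\tilde\vu|.
\end{equation}

Let $q\in\cI(\hat\pi)$ with $\hat\pi$ near $\pi$. By Lemma \ref{lem:rep}(b), $(S(v),w(v))\in\Sigma(\hat\pi)$ almost everywhere, so $1/M\le w_d\le M$. By Lemma \ref{lem:rep}(a), $(q_d)_\#(w_d\mu)=(q_d\circ T_d)_\#\mu=\nu_d$. Theorem \ref{thm:caf}(i) shows that $q_d$ is a homeomorphism onto $\cY_d$, with a H\"older bound that is uniform in $q$ and $\hat\pi$. Thus $S_d=(q_d^*)^{-1}\circ q_d$ and $T_d=S_d^{-1}$ are homeomorphisms of $\cU$.

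Now take $\hat\pi=\pi$. Applying \eqref{eq:wlip} to one alternative at two points shows that $w$ is H\"older continuous. Applying it to two alternatives at one point gives the inequality in (b), after enlarging $M$, because $(q_d^*)^{-1}$ is Lipschitz.

For (c), let $\tilde\pi^n$ be the rule associated with $q^n$ in \eqref{eq:equiv}. By the uniform H\"older bound, a subsequence of $q^n$ converges uniformly to a vector $q$ of cyclically monotone maps. Along a further subsequence, $\tilde\pi^n$ converges weakly$^*$ in $L^\infty$ to a selection rule $\tilde\pi$. Testing \eqref{eq:equiv} against continuous functions and passing to the limit gives $q\in\cI(\pi)$.
\end{proof}

\end{document}
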